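# A Tight Oracle Lower Bound for Equation Reformulations of Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing Newton methods replace a mathematical program with complementarity constraints (MPCC) by a square system of equations. We determine what it costs to make every zero lead to an approximately B-stationary point. The objective is a black box. The systems are continuous, have bounded zero sets, and have odd or fixed nonzero degree. A solver returns an arbitrary exact zero for the price of evaluating the system once. For a normalized class of smooth programs with one complementarity constraint, one evaluation suffices for ε-C-stationarity. In contrast, ε-M- and ε-B-stationarity cost Θ(ε⁻²) evaluations in high dimension, even for randomized methods that solve many systems adaptively. The projected gradient method attains this order without solving any equation. Already in four variables, no such smoothing scheme of bounded cost drives all its zeros to M-stationary points.

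**Key words:** Mathematical program with complementarity constraints, B-stationary point, smoothing equations, topological degree, oracle complexity.

**AMS subject classifications:** 90C33, 90C60, 47H11.

## 1 Introduction

A mathematical program with complementarity constraints (MPCC) is a smooth program whose constraints include

$$\min\{G^1(x),G^2(x)\}=0, \tag{1.1}$$

where $G^1,G^2:\Re^n\to\Re^m$. One wants a B-stationary point, that is, a feasible point without first-order descent directions. The weaker notions of M- and C-stationarity allow such directions.

Smoothing and regularization methods [8, 22] reach B-stationary points under second-order and nondegeneracy hypotheses. The method of [19] reaches them by solving combinatorial subproblems and decreasing the objective. Huang and Sun [14] proposed a simpler route: write the MPCC as one system of smoothing equations and drive the residual to zero by Newton's method. Later reformulations include lifted systems [15], overdetermined systems [11], and a discontinuous square system for M-stationarity [12].

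The B-stationarity theorem of [14] assumes, among other things, that the Hessian of a smoothed Lagrangian is positive semidefinite along the iterates. The equations do not enforce this. Could a better system make such hypotheses unnecessary, so that it is always solvable and every zero is useful?

We answer this question for black-box objectives and for continuous square systems with bounded zero sets and odd or fixed nonzero degree. A system may have any number of auxiliary variables. A method may solve many systems and process their zeros in any way. Solving a system exactly is charged only as much as evaluating it once, but the solver may return any zero. For the class of problems in Section 2, which has $m=1$, we prove the following.

- The system of [14] gives an ε-C-stationary point at the cost of one evaluation of the objective.
- In high dimension, an ε-M- or ε-B-stationary point costs $\Theta(\varepsilon^{-2})$ evaluations, even with randomization (Theorem 5.1). The solver therefore saves at most a constant factor over the projected gradient method.
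- For $n=4$, no smoothing scheme of bounded cost drives all its zeros to M-stationary points (Corollary 5.1).

For convex objectives and $m$ linear complementarity constraints, we also show that the worst-case deterministic cost of exact M-stationarity is exponential in $m$ (Theorem 6.1). All our examples satisfy the linear independence constraint qualification (MPCC-LICQ) everywhere. The bounds do not cover solvers that select a zero by its objective value, by curvature, or by following a particular path.

The closest earlier results are of three kinds.

1. C-stationary points are known to be the topologically relevant points of an MPCC [16, 20]. That theory does not address auxiliary variables, postprocessing, or cost.
2. Carmon, Duchi, Hinder and Sidford [6] proved the bound $\Omega(\varepsilon^{-2})$ for smooth unconstrained problems when no solver is available.
3. Discrete local search has no efficient black-box reduction to parity arguments [4, 9], and Hollender and Zampetakis [13] transferred this to stationary points on unbounded domains. Kontogiannis, Panageas and Pollatos [17] excluded efficient continuous algorithms for second-order stationarity unless PLS ⊆ PPAD.

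Our bound is unconditional and has the exact exponent. It allows randomization, and it does not depend on the dimension or the modulus of continuity of the systems. The proof borrows the link between parity arguments and counting identities from [3], and signed weights ("designs") from [5]. The layered instances resemble those in [9], and the chain with cutoff functions follows [2, 6].

Section 2 fixes the problem class, and Section 3 defines the methods and gives the upper bounds. Section 4 constructs an unhelpful solver. The lower bounds are proved in Sections 5 and 6.

We write $[w]:=\{1,\dots,w\}$, and $e_i$ denotes a coordinate vector. Norms are Euclidean or spectral. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Preliminaries

It suffices to study the simplest MPCC,

$$\text{Minimize } f(x)\qquad\text{subject to } \min\{x_1,x_2\}=0,\quad x\in\Re^n. \tag{2.1}$$

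Its feasible set is denoted by $\mathcal F$. The objective belongs to the convex class

$$\mathcal C_n:=\{f\in C^\infty(\Re^n):\ \|\nabla^2f\|\le1,\ \ x^T\nabla f(x)>0\text{ whenever }\|x\|\ge1\}.$$

Each $f\in\mathcal C_n$ has an unconstrained global minimizer in the unit ball. Hence

$$\|\nabla f(x)\|\le1+\|x\|,\qquad f(0)-\inf f\le 1/2. \tag{2.2}$$

For $x\in\mathcal F$ we define cones $\mathcal K_B(x)\subseteq\mathcal K_M(x)\subseteq\mathcal K_C(x)$. Each consists of vectors $g$ with $x_1g_1=x_2g_2=0$ and $g_i=0$ for $i\ge3$. If $x_1=x_2=0$, we require in addition

- for $\mathcal K_B$, that $g_1,g_2\ge0$;
- for $\mathcal K_M$, that $g_1,g_2\ge0$ or $g_1g_2=0$;
- for $\mathcal K_C$, that $g_1g_2\ge0$.

**Definition 2.1** *Let X be one of B, M, C. A point $x\in\Re^n$ is ε-X-stationary if there are $\bar x\in\mathcal F$ and $g\in\mathcal K_X(\bar x)$ with $\|x-\bar x\|\le\varepsilon$ and $\|\nabla f(\bar x)-g\|\le\varepsilon$.*

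For $\varepsilon=0$ these are the usual notions. Since the MPCC-LICQ holds, B-stationarity coincides with strong stationarity [21]. A lower bound for ε-M-stationarity is also one for ε-B-stationarity.

If $H:\Re^N\to\Re^N$ is continuous with a bounded zero set, $\deg H$ denotes its Brouwer degree at $0$ on an open ball containing all zeros. We use three standard facts [18]:

- A map of nonzero degree has a zero.
- The degree is invariant under homotopies without zeros on the boundary.
- For a smooth map with regular zeros, the degree is the sum of the signs of the Jacobian determinants at the zeros.

## 3 Equation Reformulations of the MPCC

An *evaluation* of $f$ at $x$ returns the germ of $f$ at $x$, and in particular all its derivatives there. A *system of cost* $\kappa\ge1$ is a family of continuous maps $H_f:\Re^N\to\Re^N$, $f\in\mathcal C_n$, that satisfies the next two assumptions. The dimension $N$ is arbitrary.

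**Assumption 3.1** *For each $y$, a deterministic procedure obtains $H_f(y)$ from at most $\kappa$ evaluations of $f$, at points that may be chosen adaptively.*

**Assumption 3.2** *Each $H_f$ has a bounded zero set. Either $\deg H_f$ is odd for all $f$, or it is the same nonzero integer for all $f$.*

**Remarks on Assumption 3.2**

1. It holds if each $H_f$ is continuously differentiable and coercive with nonsingular Jacobians. It also holds if each $H_f$ is weakly univalent with a nonempty bounded zero set [10], which is the property invoked in [14]. In both cases the degree is $\pm1$.
2. It holds for gradients of coercive $C^1$ merit functions with bounded sets of stationary points, since these have degree one [1].
3. Suppose that, along each segment in $\mathcal C_n$, the value $H_f(y)$ is jointly continuous in $(f,y)$ and the zeros stay bounded. Then the degree is constant. It is then enough that a single $H_f$ has a unique zero with a nonsingular Jacobian.

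**Algorithm 3.1** *(An Equation-Based Method)*

**Step 1** *Using all information received so far, go to Step 2, 3 or 4.*

**Step 2** *Evaluate $f$ at a chosen point, pay 1, and go to Step 1.*

**Step 3** *Choose a system, pay its cost, receive a zero of $H_f$ from the solver, and go to Step 1.*

**Step 4** *Output a point of $\Re^n$ and stop.*

A *solver* is any rule that selects a zero, knowing $f$ and the preceding steps. The *cost* of a method is its largest possible total payment. All other computation is free.

A deterministic method *finds* points with a given property if its output has that property for every $f$ and every solver. A randomized method is a random choice of a deterministic one, and this choice is hidden from the solver. It *finds* such points if it succeeds with probability at least $1/2$ for every $f$ and every solver.

For (2.1), the system of [14] with regularization constant one and fixed $\mu\in(0,1]$ is

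$$H^\mu_f(x,\lambda):=\begin{bmatrix}\nabla f(x)-\lambda\nabla\phi_\mu(x)+\mu x\\ \phi_\mu(x)+\mu\lambda\end{bmatrix},\qquad \phi_\mu(x):=x_1+x_2-\sqrt{x_1^2+x_2^2+4\mu^2}. \tag{3.1}$$

**Proposition 3.1** *Let $n\ge2$ and $\varepsilon>0$.*

*(i) The maps (3.1) form a system of cost 1. At each zero, $x$ is $C\sqrt\mu$-C-stationary. Hence ε-C-stationary points can be found at cost 1.*

*(ii) Without Step 3, ε-B-stationary points can be found at cost $\lceil9\varepsilon^{-2}\rceil$.*

**Proof.** (i) Let $r$ be the square root in (3.1), and let $y=(x,\lambda)$. Since $x^T\nabla\phi_\mu-\phi_\mu=4\mu^2/r\in(0,2\mu]$, we have

$$y^TH_f^\mu(y)\ge x^T\nabla f(x)+\mu\left(\|x\|^2-1+(|\lambda|-1)^2\right).$$

This is positive if $\|x\|\ge1$ or if $|\lambda|$ is large. So the zeros are bounded and the degree is one.

At a zero we have $\|x\|<1$. By (2.2) and $\|\nabla\phi_\mu\|\ge\sqrt2-1$, we get $|\lambda|\le8$, and therefore $|\phi_0(x)|\le10\mu$. Assume by symmetry that $x_2\le x_1$. The inequality $|\phi_0(x)|\ge(2-\sqrt2)|\min\{x_1,x_2\}|$ of [23] gives $|x_2|\le20\mu$.

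The vector $g:=\lambda\nabla\phi_\mu(x)$ satisfies $g_1g_2\ge0$ and $\|\nabla f(x)-g\|\le\mu$. If $x_1\le\sqrt\mu$, obtain $\bar x$ by replacing $x_1$ and $x_2$ by zero. Otherwise replace $x_2$ and $g_1$ by zero, noting that $|g_1|\le8(r^2-x_1^2)/r^2\le C\mu$. In both cases Definition 2.1 holds with tolerance $C\sqrt\mu$.

(ii) This is the standard projected gradient argument. Let $x^0=0$, and let $x^{k+1}=x^k+d^k$, where $d^k$ minimizes $\nabla f(x^k)^Td+\|d\|^2$ subject to $x^k+d\in\mathcal F$. Then $f(x^{k+1})\le f(x^k)-\|d^k\|^2/2$, so $\sum_k\|d^k\|^2\le1$ by (2.2). One of the first $\lceil9\varepsilon^{-2}\rceil$ steps therefore has $\|d^k\|\le\varepsilon/3$. The vector $\nabla f(x^k)+2d^k$ lies in $\mathcal K_B(x^{k+1})$ and is within $3\|d^k\|$ of $\nabla f(x^{k+1})$. □

## 4 Solver Description and Analysis

We first write the degree as a sum of terms, each of which depends on one value of the map. This is why neither $N$ nor a modulus of continuity enters our bounds.

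**Lemma 4.1** *Let $\{H_A\}$ be a finite family of continuous maps $\Re^N\to\Re^N$ with bounded zero sets. There are finitely many points $y_j,z_j$ and functions $\iota_j:\Re^N\to\{-1,0,1\}$ such that, for every $A$,*

$$\deg H_A=\sum_j\iota_j(H_A(y_j)),\qquad\text{and}\qquad \iota_j(H_A(y_j))\ne0\ \Longrightarrow\ H_A(z_j)=0. \tag{4.1}$$

**Proof.** Let $\Omega$ be an open ball containing all zeros. For each $z\in\bar\Omega$, choose a closed ball $B_z$ centered at $z$ so small that, for all $y\in B_z$ and all $A,A'$,

$$H_A(y)=0\Rightarrow H_A(z)=0,\qquad H_A(y)=H_{A'}(y)\Rightarrow H_A(z)=H_{A'}(z). \tag{4.2}$$

This is possible by continuity, since the family is finite. Cover $\bar\Omega$ by finitely many of these balls. There is $\theta>0$ such that, for every $A$, we have $\|H_A\|\ge2\theta$ on $\partial\Omega$ and on each ball of this cover whose center is not a zero of $H_A$.

Take a second finite cover of $\bar\Omega$ by open balls $B'_v\subseteq B_v$ on which $\|H_A-H_A(v)\|<\theta$ for all $A$. Let $\{\varphi_v\}$ be a subordinate smooth partition of unity, and put

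$$G_A(y):=\sum_v\varphi_v(y)H_A(v).$$

Then $\|G_A-H_A\|<\theta$ on $\bar\Omega$. Suppose that $H_A(y)=H_{A'}(y)$. By (4.2), $H_A(v)=H_{A'}(v)$ whenever $y\in\operatorname{supp}\varphi_v$. Hence $G_A=G_{A'}$ in a neighborhood of $y$.

By Sard's theorem, the maps $G_A$ have a common regular value $\xi$ with $\|\xi\|<\theta$. By homotopy invariance,

$$\deg H_A=\sum_{y\in\Omega:\ G_A(y)=\xi}\operatorname{sign}\det G_A'(y).$$

Let $y_j$ list the points that occur in any of these sums. We have just shown that the contribution of $y_j$ to the sum for $A$ depends only on $H_A(y_j)$. This defines $\iota_j$, which we set to zero at all other values.

Let $z_j$ be the center of a ball of the first cover that contains $y_j$. If the contribution of $y_j$ is nonzero, then $\|H_A(y_j)\|<2\theta$, and so $H_A(z_j)=0$. □

Fix integers $w\ge T\ge4$. An *instance* $A$ consists of $T$ *layers* $(A_t,p_t)$, where $p_t\in A_t\subseteq[w]$. We call $p_t$ the *pointer* of layer $t$. A *test* asks whether $i\in A_t$, and a *reading* asks for $p_t$.

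**Definition 4.1** *A family $\{f_A\}\subset\mathcal C_n$, indexed by all instances, is ε-hard if the following hold for each $x\in\Re^n$.*

*(H1) The germ of $f_A$ at $x$ is determined by at most three tests per layer, which depend only on $x$, followed by at most three readings in total, which depend on $x$ and the test results.*

*(H2) For $t\ge2$, the pointer $p_t$ is read only if a test in layer $t-1$ was positive.*

*(H3) If $x$ is ε-M-stationary for $f_A$, then one of its tests in layer $T$ is positive.*

Fix such a family and a system of cost $\kappa$. Write $H_A:=H_{f_A}$ and $k:=3\kappa$. Suppose that the first $\tau$ layers are fixed, where $\tau+k<T$. We call layers $\tau+1,\dots,\tau+k$ the *new* layers.

A *certificate* consists of

- a point $z$;
- an index $p_t$ and a set $P_t\ni p_t$ for each new layer;
- a set $Q_t$ of at most $k$ indices for each $t>\tau$, disjoint from $P_t$ in the new layers.

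We require that $H_A(z)=0$ for every instance that has the fixed first layers, has pointer $p_t$ and $A_t\supseteq P_t$ in each new layer, and satisfies $A_t\cap Q_t=\emptyset$ for all $t>\tau$. Beyond the new layers, a certificate thus only excludes a few indices.

**Lemma 4.2** *Let $U_t\subseteq[w]$ with $|U_t|>k$ be given for all $t>\tau$. Then there is a certificate with $P_t\subseteq U_t$ in each new layer.*

**Proof.** Apply Lemma 4.1 to the family of all instances. Let $\mathcal U$ consist of the instances that have the fixed first layers and satisfy $\emptyset\ne A_t\subseteq U_t$ and $p_t=\min A_t$ for $t>\tau$. Give them the weights

$$\nu(A):=\prod_{t>\tau}(-1)^{|A_t|-1}.$$

These weights sum to one. By Assumption 3.2, the integer $\sum_{A\in\mathcal U}\nu(A)\deg H_A$ is either odd or equal to the common degree, so it is nonzero. By (4.1), there is $j$ with

$$\sum_{A\in\mathcal U}\nu(A)\,\iota_j(H_A(y_j))\ne0.$$

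By Assumption 3.1 and (H1), $H_A(y_j)$ is computed adaptively from at most $k$ tests per layer and at most $k$ readings. Partition $\mathcal U$ according to the transcript of these questions and answers. Some class $\mathcal B$ has $\iota_j(H_A(y_j))\ne0$ and nonzero total weight. This class is a product over the layers, so its weight is a product of one nonzero sum per layer.

Suppose that a layer $t>\tau$ has a positive test but is not read. Some element of $U_t$ is untested. Adding or deleting that element pairs off the allowed sets $A_t$, all of which contain the positively tested index. Paired sets have opposite signs, so the sum for this layer is zero, a contradiction. Hence every layer $t>\tau$ with a positive test is read.

By (H2), if a layer $t\ge\tau+2$ is read, then so is layer $t-1$. As there are at most $k$ readings, no layer beyond $\tau+k$ is read or has a positive test.

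Take the new layers of any member of $\mathcal B$ as $(P_t,p_t)$, and let $Q_t$ be the set of negatively tested indices. Every instance described in the definition of a certificate then produces the same transcript. By (4.1), its map vanishes at $z:=z_j$. □

The *level* of a run is three times the amount paid so far.

**Proposition 4.1** *Let an ε-hard family be given. Every deterministic method of cost $K$ with $3K+3<T$ fails to output an ε-M-stationary point for some member of the family and some solver.*

**Proof.** At level $\tau$ we keep the first $\tau$ layers fixed, together with sets $E_t$ for $t>\tau$, where $|E_t|\le\tau$. We maintain that the run is consistent with every instance that has these first layers and satisfies $A_t\cap E_t=\emptyset$ for $t>\tau$.

In Step 2, add the tested indices to the sets $E_t$, and fix the next three layers outside these sets. By (H1) and (H2), this determines the answer.

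In Step 3, apply Lemma 4.2 with $U_t=[w]\setminus E_t$, noting that $|U_t|\ge T-\tau>k$. Return $z$, fix the new layers as $(P_t,p_t)$, and add $Q_t$ to $E_t$ in the later layers.

When the method stops, we have $\tau+3<T$. We can therefore complete the instance so that $A_T$ also avoids the tests of the output. By (H3), the method fails. □

Against a randomized method, the instance must be chosen in advance. A *random layer of length* $\ell$ is a list of $\ell$ independent uniform elements of $[w]$. Its set of entries is $A_t$, and its first entry is $p_t$. We say that the new layers are *covered* if some certificate has their pointers and satisfies $P_t\subseteq A_t$ and $Q_t\cap A_t=\emptyset$ in each of them.

**Lemma 4.3** *For all $T$ and $\delta\in(0,1)$ there are $\ell$ and $w_0$ with the following property. Let $w\ge w_0$, and let the hard family, the system and the first $\tau$ layers be arbitrary, with $\tau+k<T$. Then independent random new layers of length $\ell$ are covered with probability at least $1-\delta$.*

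**Proof.** Call a pair $(p,P)$, with $p\in[w]^k$ and $P=(P_t)$, *good* if it belongs to a certificate. Fix one certificate for each good pair.

Consider $k\times T$ arrays with entries in $[w]$, with one row for each new layer. An array *supports* $p$ if some good pair $(p,P)$ has each $P_t$ contained in the corresponding row. Let $\alpha(p)$ be the probability that a uniform array with first column $p$ supports $p$. For $\theta\in(0,1)$, let $\mathcal G:=\{p:\alpha(p)<\theta\}$, and let $\gamma$ be the density of $\mathcal G$ in $[w]^k$.

We first show that $\gamma$ is small. A uniform array has $T^k$ transversals, each of which picks one position in every row. All of them take values in $\mathcal G$ with probability at least $\gamma^{T^k}$. This is the box-counting argument of [7]. Indeed, given the other rows, the $T$ entries of one row are independent and must satisfy the same condition. By Jensen's inequality, the probability is at least the $T$-th power of the probability obtained by shortening that row to one entry. Repeat this for all $k$ rows.

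With probability at least $1-T^3/w$, no row has a repeated entry. In that case the array supports one of its transversals, by Lemma 4.2. A fixed transversal both lies in $\mathcal G$ and is supported with probability at most $\theta$. Therefore

$$\gamma^{T^T}\le\gamma^{T^k}\le T^T\theta+T^3/w.$$

Choose $\theta$, depending only on $T$ and $\delta$, so that $\gamma\le\delta/3$ for all large $w$.

Next choose $J$ with $(1-\theta)^J\le\delta/3$, and put $\ell:=1+J(T-1)$. Given their pointer vector $p$, the new layers contain $J$ independent arrays with first column $p$. Thus, with probability at least $1-2\delta/3$, the entries in some set $Z$ of list positions form a good pair $(p,P)$, where $Z$ includes the first position of each list.

There are at most $2^{\ell T}$ sets $Z$. Fix one, and condition on entries in $Z$ that form a good pair. This determines the sets $Q_t$ of its certificate, and the entries in $Z$ avoid them. Some entry outside $Z$ falls into its set $Q_t$ with probability at most $\ell T^2/w$. It remains to take $w$ so large that $2^{\ell T}\ell T^2/w\le\delta/3$. □

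**Proposition 4.2** *For every $T\ge4$ there is $w\ge T$ such that, if $\mathcal C_n$ contains an ε-hard family with these parameters, then every randomized method that finds ε-M-stationary points on $\mathcal C_n$ has cost at least $T/3$.*

**Proof.** Put $\delta:=1/(8T)$. Take $\ell$ and $w$ from Lemma 4.3, with $w$ so large that $\ell T^2/w\le\delta$. Draw all layers independently, and suppose that the cost is less than $T/3$.

The solver acts as follows at level $\tau$. If the new layers are covered, it selects a covering certificate by a fixed rule that depends only on the system, on $\tau$, and on the first $\tau+k$ layers. If also $A_t\cap Q_t=\emptyset$ for all $t>\tau+k$, it returns the point $z$ of this certificate. In every other case it returns any zero, and we say that an *accident* occurs.

An evaluation or an output at level $\tau$ is an accident if one of its tests in a layer $t>\tau$ is positive. By (H3), every successful run contains an accident.

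Fix the random choices of the method. In a step without an accident, the answer depends only on the history and on the layers up to the next level. For evaluations, this follows from (H1) and (H2). By induction, the first $\tau$ layers allow at most one history that reaches level $\tau$ without an accident. They therefore determine the step taken after that history.

The later layers are independent of the first $\tau$ layers, and a given index belongs to a random layer with probability at most $\ell/w$. Hence the first accident occurs at level $\tau$ with probability at most $\delta+\ell T^2/w\le2\delta$.

Summing over $\tau<T$ bounds the probability of success by $1/4$. Averaging over the choices of the method gives one instance, with its solver, on which the method succeeds with probability at most $1/4$. □

## 5 Lower Bounds

It remains to construct hard families. We use the following smooth functions of one variable.

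- $\psi(r):=\sqrt{r^2+1/4}$. It satisfies $|\psi'|<1$, $0<\psi''\le2$ and $\psi'(1)>3/4$.
- $\chi$ is nonincreasing, with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.
- $\zeta_B$, for $B>0$, is even and vanishes on $[-B,B]$. It satisfies $0\le\zeta_B''\le1$, and $\zeta_B''(r)=1$ for $|r|\ge B+1$. Thus $|\zeta_B'(r)-r|\le B+1$.

The next lemma uses one complementarity constraint to imitate the minimum of two functions.

**Lemma 5.1** *Let $F_1,F_2\in C^\infty(\Re^d)$, $\sigma:=F_1-F_2$, and $L,R\ge1$. Assume that for all $u$ and $j=1,2$,*

$$\|\nabla^2F_j(u)\|\le L,\quad\|\nabla F_j(u)-u\|\le R,\quad|\sigma(u)|\le R,\quad\|\nabla\sigma(u)\|^2\le L. \tag{5.1}$$

*Define*

$$\tilde f(a,b,u):=\frac{F_1(u)+F_2(u)}2+\psi(a-b-\sigma(u))-\frac{a+b}2+\zeta_{R+1}(a)+\zeta_{R+1}(b)$$

*and $f(x):=\tilde f(10Rx)/(1000LR^2)$. Then $f\in\mathcal C_{d+2}$.*

*Moreover, let $0<\eta\le1/2$ and $\varepsilon\le\eta/(200L^{3/2}R)$. If $x$ is ε-M-stationary and $(a,b,u)=10Rx$, then there are $\bar u$ and $j\in\{1,2\}$ with*

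$$\|\bar u-u\|\le\eta,\qquad\|\nabla F_j(\bar u)\|\le\eta,\qquad F_j(\bar u)<F_{3-j}(\bar u)+1. \tag{5.2}$$

**Proof.** With $\lambda:=\psi'(a-b-\sigma)$ and $\zeta:=\zeta_{R+1}$, we have

$$\partial_a\tilde f=\lambda-\tfrac12+\zeta'(a),\qquad\partial_b\tilde f=-\lambda-\tfrac12+\zeta'(b),\qquad\nabla_u\tilde f=(\tfrac12-\lambda)\nabla F_1+(\tfrac12+\lambda)\nabla F_2.$$

These differ from $a$, $b$ and $u$ by at most $4.5R$, $4.5R$ and $2R$, respectively. Thus $\|\nabla\tilde f(y)-y\|<7R$ for all $y$. Also $\|\nabla^2\tilde f\|\le L+2(2+L)+2L+1\le10L$. It follows that $f\in\mathcal C_{d+2}$.

Let $\bar x$ be as in Definition 2.1, and put $(\bar a,\bar b,\bar u):=10R\bar x$. Then $\|\bar u-u\|\le\eta$. At this point, $\nabla\tilde f$ is within $\theta:=\eta/(2\sqrt L)\le1/4$ of some $g\in\mathcal K_M(\bar x)$. If $\bar a=\bar b=0$, then $\partial_a\tilde f+\partial_b\tilde f=-1$, so $g_1$ and $g_2$ cannot both be nonnegative. Hence either $\bar b=g_1=0$ or $\bar a=g_2=0$.

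Suppose that $\bar b=g_1=0$. Since $\zeta'(\bar a)\ge0$, we get $\lambda\le3/4$, and so $\bar a-\sigma(\bar u)<1$. This gives $\sigma(\bar u)>-1$ and $\bar a<R+1$. Thus $\zeta'(\bar a)=0$ and $|\lambda-\frac12|\le\theta$. Consequently,

$$\|\nabla F_2(\bar u)\|=\|\nabla_u\tilde f+(\lambda-\tfrac12)\nabla\sigma\|\le\theta(1+\sqrt L)\le\eta.$$

This is (5.2) with $j=2$. The other case is symmetric and gives $j=1$. □

**Lemma 5.2** *For all $w\ge T\ge4$, the class $\mathcal C_{Tw+2}$ contains an ε-hard family with $\varepsilon=c/\sqrt T$.*

**Proof.** *Construction.* Write $u=(u_1,\dots,u_T)$ with $u_t\in\Re^w$. The closed balls of radius 3 about the points $5e_i$ are disjoint. Let $\rho$ be smooth and nondecreasing, with $\rho(r)=r$ for $r\le8$ and $\rho(r)=9$ for $r\ge9$. For an instance $A$, define the smooth functions

$$q_t:=\min_{i\in A_t}\rho(\|u_t-5e_i\|^2),\qquad S_t:=\sum_{s<t}q_s,\qquad\pi_t:=\frac1{1+\|u_t-5e_{p_t}\|^2},$$

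$$W:=\sum_{t=1}^T\chi(S_t)\,\bigl(1-\chi(q_t-2)\bigr)\,(q_t+\pi_t),$$

$$F_1:=\sum_{t=1}^T\bigl(q_t+\zeta_8(\|u_t\|)\bigr),\qquad F_2:=F_1-W+6.$$

If $q_t\le8$, then $q_t=\|u_t-5e_i\|^2$ for some $i\in A_t$, and

$$\|u_t\|<8,\qquad\|\nabla q_t\|^2=4q_t. \tag{5.3}$$

Call $t$ the *frontier* of $u$ if $S_t\le2$ and $q_t\ge3$. There is at most one frontier, and all other terms of $W$ vanish near $u$.

*Bounds.* The function $F_1$ is block separable, so $\|\nabla^2F_1\|\le C$ and $\|\nabla F_1-u\|\le C\sqrt T$. At the frontier, (5.3) gives $\|\nabla S_t\|^2=4S_t\le8$, and we have $\|\nabla^2S_t\|\le2$. Hence $W$ and its first two derivatives are bounded by an absolute constant. So (5.1) holds with $L=C$ and $R=C\sqrt T$, independently of $w$ and $A$. Let $f_A$ be given by Lemma 5.1, and take $\eta:=1/2000$. The corresponding tolerance is $\varepsilon=c/\sqrt T$.

*Properties (H1) and (H2).* In each layer, test the index $i$ with $\|u_t-5e_i\|\le3$, if there is one. This determines the germs of all $q_t$. Then read the pointer of the frontier, if there is one. This determines the germ of $f_A$. If the frontier is $t\ge2$, then $q_{t-1}\le2$, so the test in layer $t-1$ was positive.

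*Property (H3).* We evaluate all functions at the point $\bar u$ of (5.2).

Suppose first that $j=2$, so that $W>5$. Then there is a frontier $t$, and $q_t>4$ because $\pi_t\le1$. Near $\bar u$ we thus have $W=\chi(S_t)(q_t+\pi_t)$. For $s<t$,

$$\nabla_{u_s}F_2=\bigl(1-\chi'(S_t)(q_t+\pi_t)\bigr)\nabla q_s.$$

The scalar factor is at least one, so (5.3) gives $4S_t\le\eta^2$. Therefore $\chi(S_t)=1$. With $v:=\bar u_t-5e_{p_t}$, we obtain

$$\nabla_{u_t}F_2=\nabla_{u_t}\zeta_8(\|u_t\|)+\frac{2v}{(1+\|v\|^2)^2}.$$

The first vector vanishes unless $\|\bar u_t\|>8$, and then it is a nonnegative multiple of $\bar u_t$. So the two vectors have a nonnegative inner product. If $\|\bar u_t\|\ge10$, the first has norm at least one. Otherwise $2<\|v\|\le15$, where the lower bound follows from $q_t>4$, and the second has norm at least $30/226^2>\eta$. Both cases contradict (5.2).

Hence $j=1$ and $W<7$. Suppose that some $q_t$ exceeds 8, and take the first such $t$. By (5.3), $4S_t\le\|\nabla F_1\|^2\le\eta^2$. Then $W=q_t+\pi_t>8$, a contradiction. In particular, $\|\bar u_T-5e_i\|\le\sqrt8$ for some $i\in A_T$. Since $\sqrt8+\eta<3$, this index is tested at $x$. □

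**Theorem 5.1** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for Algorithm 3.1 and $0<\varepsilon\le\varepsilon_0$.*

*(i) For some $n\le\varepsilon^{-4}$, every deterministic method that finds ε-M-stationary points on $\mathcal C_n$ has cost at least $c\,\varepsilon^{-2}$.*

*(ii) For some $n$ depending only on ε, the same bound holds for every randomized method.*

*Consequently, in the worst case over $n$, the optimal cost of both ε-M- and ε-B-stationarity is $\Theta(\varepsilon^{-2})$.*

**Proof.** Let $c_1\le1/2$ be a valid constant in Lemma 5.2, and put $T:=\lfloor c_1^2\varepsilon^{-2}\rfloor$. For (i), take $w=T$ and apply Proposition 4.1. For (ii), take $w$ from Proposition 4.2. The matching upper bound is Proposition 3.1(ii). □

The dimension in Theorem 5.1 grows with $1/\varepsilon$, and in (ii) it is extremely large. This leaves open whether a system could have a cost that depends on $n$ but not on the accuracy. The next construction excludes this.

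**Lemma 5.3** *For all $w\ge T\ge4$, the class $\mathcal C_4$ contains an ε-hard family with $\varepsilon=c\,(Tw)^{-7/2}$.*

**Proof.** *Construction.* Place nodes at $s_{t,i}:=7((t-1)w+i)$, and put $\Lambda:=7Tw+3$. Let $\beta$ be smooth and even, with values in $[0,1]$, such that $\beta=1$ on $[-1,1]$, $\beta(s)=\exp(-1/(3-|s|))$ for $2\le|s|<3$, and $\beta(s)=0$ for $|s|\ge3$. Then $\beta(s)\le|\beta'(s)|$ for $|s|\ge2$. Define

$$D(s):=4\sum_{t\le T}\sum_{i\in A_t}t\,\beta(s-s_{t,i}),$$

$$\Pi(s):=s_{1,p_1}+\sum_{t<T}\sum_{i\in A_t}\chi(2|s-s_{t,i}|-3)\,(s_{t+1,p_{t+1}}-s_{1,p_1}).$$

With $\omega(r):=-\exp(-\sqrt{1+r^2}/\Lambda)$, set

$$F_1(r,s):=\omega(r-\Pi(s))-D(s)+\zeta_\Lambda(r)+\zeta_\Lambda(s),\qquad F_2(r,s):=F_1(s,r).$$

*Bounds.* We have $0\le\Pi\le\Lambda$, $|\Pi'|+|\Pi''|\le C\Lambda$, and $|D|+|D'|+|D''|\le CT$. Also $-1<\omega<0$, $|\omega'|+|\omega''|\le3/\Lambda$, and

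$$|\omega'(r)|\ge1/(80\Lambda)\qquad\text{for }1\le|r|\le3\Lambda. \tag{5.4}$$

Since $T^2\le\Lambda$, (5.1) holds with $L=R=C\Lambda$. Take $\eta=c/\Lambda$ so small that $\eta<1/(80\Lambda)$ and $\eta(1+\sup|\Pi'|)\le1/2$ for all instances. Lemma 5.1 gives $f_A$ and the stated ε.

*Properties (H1) and (H2).* Test the nodes within distance 3 of $r$ or $s$. There are at most two. Read $p_1$, and read $p_{t+1}$ for each positive test in a layer $t<T$.

*Property (H3).* By symmetry, assume that (5.2) holds with $j=1$ at $\bar u=(r,s)$. From $F_1<F_2+1$ we get

$$D(r)-D(s)<2. \tag{5.5}$$

The two terms of $\partial_rF_1=\omega'(r-\Pi(s))+\zeta_\Lambda'(r)$ never have opposite signs, so each has modulus at most $\eta$. Thus $|r|\le\Lambda+2$, and (5.4) gives $|r-\Pi(s)|<1$.

If $s$ were farther than 3 from all nodes $s_{t,i}$ with $i\in A_t$, then $D(s)=0$, $\Pi(s)=s_{1,p_1}$ and $D(r)=4$, contrary to (5.5). So $|s-s_{t,i}|\le3$ for some $i\in A_t$. Then $\zeta_\Lambda'(s)=0$, and $|\partial_sF_1|\le\eta$ gives $|D'(s)|\le1/2$.

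Suppose that $|s-s_{t,i}|\ge2$. Then $D(s)\le1/2$, so $\beta(s-s_{t,i})\le1/8<e^{-2}$ and $|s-s_{t,i}|>5/2$. Again $\Pi(s)=s_{1,p_1}$ and $D(r)=4$, contrary to (5.5).

Hence $|s-s_{t,i}|<2$. If $t<T$, then $\Pi(s)=s_{t+1,p_{t+1}}$, so $D(r)=4t+4\ge D(s)+4$. This also contradicts (5.5). Thus $t=T$, and this node is tested at $x$ because $\eta<1$. □

**Theorem 5.2** *For all sufficiently small ε, every deterministic method that finds ε-M-stationary points on $\mathcal C_4$ has cost at least $c\,\varepsilon^{-1/7}$. The least cost of a randomized method tends to infinity as $\varepsilon\to0$.*

**Proof.** For the first statement, combine Lemma 5.3 with Proposition 4.1, taking $w=T$. For the second, combine it with Proposition 4.2, where $T$ is arbitrary. □

We can now answer the question raised by [14].

**Corollary 5.1** *For each $\mu>0$, let $H^\mu$ be a system on $\mathcal C_4$, and let a deterministic procedure convert its zeros into points of $\Re^4$. Suppose that the cost of the system and the number of evaluations used in the conversion are bounded independently of $\mu$. Then there are $f\in\mathcal C_4$, $\varepsilon>0$, a sequence $\mu_j\to0$, and zeros of $H_f^{\mu_j}$ whose converted points are not ε-M-stationary. In particular, these points stay at distance more than ε from every B-stationary point.*

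**Proof.** Let $K$ bound the total cost, and take the family of Lemma 5.3 with $w=T>3K+3$. By Proposition 4.1, for each $\mu=1/j$ the method fails on some member of the family. Since the family is finite, one member occurs infinitely often. □

This does not contradict the theorem of [14], whose hypotheses restrict the zeros that the iterates may approach. It shows that no redesign of the equations at bounded cost, within Assumption 3.2, can make every such restriction unnecessary.

## 6 Convex Objective Functions

With more complementarity constraints, the difficulty persists when they are the only source of nonconvexity. In this section, systems and methods are defined as in Section 3, with the class of all smooth convex objectives in place of $\mathcal C_n$.

We use the usual definition of M-stationarity for a general MPCC. The objective gradient must be a combination of the active constraint gradients, with the usual signs for inequalities. For each pair in (1.1) with both members active, the two coefficients must both be nonnegative or have product zero.

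**Theorem 6.1** *For each sufficiently large $J$ there is a compact feasible set, given by linear constraints and $m=4J+1$ linear complementarity constraints, on which the MPCC-LICQ holds everywhere and which has the following property. Every deterministic method that finds exact M-stationary points for all smooth convex objectives has cost at least $c\,2^{m/28}$. Cost $2^{m+1}$ suffices to find a global minimizer.*

**Proof.** The variables are $x\in\Re^4$ and $a_{ij},b_{ij}$ for $i\in[4]$ and $0\le j<J$. The constraints are

$$\min\{x_1,x_2\}=0,\qquad-1\le x_i\le1,\qquad\min\{a_{ij},b_{ij}\}=0,\qquad a_{ij}-b_{ij}=s_{ij},$$

where $s_{i0}:=(2x_i+1)/3$ and $s_{i,j+1}:=2(a_{ij}+b_{ij})-1$. At feasible points, $s_{i,j+1}=2|s_{ij}|-1\in[-1,1]$, so $x$ determines all variables.

For each $i$, at most one $s_{ij}$ is zero, since a zero is followed by $-1,1,1,\dots$. None is zero if $x_i\in\{-1,0,1\}$. Each active gradient involves only the variables with one index $i$. In that block, the equalities and one active member of each pair form a nonsingular triangular system in $(a_{ij},b_{ij})_j$. They define a line parametrized by $x_i$. At most one further constraint of the block is active, and it is not constant on this line. This proves the MPCC-LICQ.

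For $f\in\mathcal C_4$, the function

$$\hat f:=f(x)+2\sum_{i=1}^4\Bigl(s_{i0}^2-\sum_{j<J}4^{-j}(a_{ij}+b_{ij})\Bigr)$$

is convex. At feasible points we have $s_{ij}^2=|s_{ij}|+(s_{i,j+1}^2-1)/4$. Therefore, up to a constant,

$$\hat f=f(x)+\sum_i\varrho(x_i),\qquad\varrho(x_i):=2\cdot4^{-J}s_{iJ}^2.$$

The one-sided derivatives $\varrho'_\pm$ have modulus at most $3\cdot2^{-J}$.

Consider an M-stationary point of $\hat f$. Let $g\in\mathcal K_M(x)$ hold the multipliers of the pair $(x_1,x_2)$. Let $v$ hold the net multipliers of the bounds, so that $x_iv_i=|v_i|$.

If no pair $(a_{ij},b_{ij})$ of block $i$ has both members active, multiply the stationarity equation by the direction of the above line. This gives $\partial_if+\varrho'(x_i)=g_i-v_i$.

Otherwise $g_i=v_i=0$. Multiply the equation by the two feasible directions in which $x_i$ increases and decreases. This shows that the two multipliers of that pair are positive multiples of $\partial_if+\varrho_+'$ and $-(\partial_if+\varrho_-')$. Their product is nonnegative, so $-\partial_if$ lies between $\varrho_-'$ and $\varrho_+'$.

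In all cases,

$$\nabla f(x)=g-v-\xi,\qquad\max_i|\xi_i|\le3\cdot2^{-J}.$$

If $v\ne0$, then $\|x\|\ge1$, and $0<x^T\nabla f(x)=-\sum_i|v_i|-x^T\xi$. Hence $\|v\|\le12\cdot2^{-J}$. So $x$ is ε-M-stationary for (2.1) with $\varepsilon=18\cdot2^{-J}$. An evaluation of $\hat f$ needs one evaluation of $f$, and the lower bound follows from Theorem 5.2.

For the upper bound, the feasible set is a union of at most $2^m$ nonempty polytopes $P$. For a convex objective $F$, the map $y\mapsto y-\operatorname{Proj}_P(y-\nabla F(y))$ has cost one and degree one, and its zeros minimize $F$ on $P$. Solve each of these systems, evaluate $F$ at each zero received, and output the best one. □

The exponent 2 in Theorem 5.1 is exact. We do not claim that the exponents $1/7$ and $1/28$ are.

## References

[1] H. Amann, A note on degree theory for gradient mappings, *Proc. Amer. Math. Soc.*, 85 (1982), 591–595.

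[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, Lower bounds for non-convex stochastic optimization, *Math. Program.*, 199 (2023), 165–214.

[3] P. Beame, S. Cook, J. Edmonds, R. Impagliazzo, and T. Pitassi, The relative complexity of NP search problems, *J. Comput. System Sci.*, 57 (1998), 3–19.

[4] J. Buresh-Oppenheim and T. Morioka, Relativized NP search problems and propositional proof systems, *Proc. 19th IEEE Conference on Computational Complexity*, 2004, pp. 54–67.

[5] S. R. Buss, Lower bounds on Nullstellensatz proofs via designs, *Proof Complexity and Feasible Arithmetics*, American Mathematical Society, 1998, pp. 59–71.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, 184 (2020), 71–120.

[7] P. Erdős, On extremal problems of graphs and generalized graphs, *Israel J. Math.*, 2 (1964), 183–190.

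[8] M. Fukushima and J. S. Pang, Convergence of a smoothing continuation method for mathematical programs with complementarity constraints, *Ill-posed Variational Problems and Regularization Techniques*, Lecture Notes in Economics and Mathematical Systems, Vol. 477, Springer, 1999.

[9] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao, Separations in proof complexity and TFNP, arXiv:2205.02168, 2022.

[10] M. S. Gowda and R. Sznajder, Weak univalence and connectedness of inverse images of continuous functions, *Math. Oper. Res.*, 24 (1999), 255–261.

[11] L. Guo, G. H. Lin, and J. J. Ye, Solving mathematical programs with equilibrium constraints, *J. Optim. Theory Appl.*, 166 (2015), 234–256.

[12] F. Harder, P. Mehlitz, and G. Wachsmuth, Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method, *SIAM J. Optim.*, 31 (2021), 1459–1488.

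[13] A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157, 2023.

[14] Z. H. Huang and J. Sun, A smoothing Newton algorithm for mathematical programs with complementarity constraints, *J. Ind. Manag. Optim.*, 1 (2005), 153–170.

[15] A. F. Izmailov, A. L. Pogosyan, and M. V. Solodov, Semismooth Newton method for the lifted reformulation of mathematical programs with complementarity constraints, *Comput. Optim. Appl.*, 51 (2012), 199–221.

[16] H. Th. Jongen, J.-J. Rückmann, and V. Shikhman, MPCC: critical point theory, *SIAM J. Optim.*, 20 (2009), 473–484.

[17] A. Kontogiannis, I. Panageas, and V. Pollatos, The computational complexity of avoiding strict saddle points in constrained optimization, arXiv:2604.02285, 2026.

[18] N. G. Lloyd, *Degree Theory*, Cambridge University Press, Cambridge, 1978.

[19] A. Nurkanović and S. Leyffer, A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835, 2025.

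[20] D. Ralph and O. Stein, The C-index: a new stability concept for quadratic programs with complementarity constraints, *Math. Oper. Res.*, 36 (2011), 504–526.

[21] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Math. Oper. Res.*, 25 (2000), 1–22.

[22] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM J. Optim.*, 11 (2001), 918–936.

[23] P. Tseng, Growth behavior of a class of merit functions for the nonlinear complementarity problem, *J. Optim. Theory Appl.*, 89 (1996), 17–37.
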